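# Coupled Input-Output Dimension Reduction for Log-Concave Inputs: Error bounds without the subspace Poincaré inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove derivative-based error bounds for jointly reducing the input and output space of a function, valid for every log-concave input distribution. The bounds of Chen, Arnaud, Baptista and Zahm require Poincaré and Cramér–Rao inequalities that hold uniformly over all conditional distributions of the input. The resulting upper bound is infinite already for two exponential variables. We remove both requirements. The lower bound holds with the unconditional Cramér–Rao constant. The upper bound holds up to a squared logarithm and a factor $\sqrt r$, where $r$ is the *reduced* input dimension, and it does not depend on the ambient dimensions. For log-densities with bounded Hessian, $\sqrt r$ improves to $r^{o(1)}$. An example shows that the squared logarithm is optimal and that the dependence on $r$ cannot be removed.

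## 1. Introduction

Models with many inputs and outputs can often be approximated using a few linear features of each. Gradient information is an attractive way to find these features, because it leads to eigenvalue problems and to computable error bounds. Such bounds are most useful when their constants do not grow with the size of the model.

The active subspace method [9] and its vector-valued extension [18] reduce the input space. Related methods reduce the parameters and data of Bayesian inverse problems [2, 12, 19]. Chen, Arnaud, Baptista and Zahm [8] couple the input and output reductions, and bound the $L^2$-error from both sides. Like [9, 18], they apply a Poincaré inequality to the discarded inputs, conditionally on the retained ones, and take the worst constant over all conditionings. This constant is well controlled for strongly log-concave inputs. It can be infinite for inputs that are only log-concave.

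The closest work on this difficulty is by Teixeira Parente, Wallin and Wohlmuth [17], who exhibit it for exponential inputs. They treat the conditional Poincaré constant as a random variable, an idea that we adopt. For a scalar $L$-Lipschitz function on $\mathbb R^d$ with gradient residual $\varepsilon$, they obtain an error of order $\varepsilon^{1/(1+\delta)}$. Inserting standard moment estimates and optimizing over $\delta$ turns this into $(d-r)\,\varepsilon\log^2(L^2/\varepsilon)$ for isotropic inputs and small $\varepsilon$. Their bound thus grows with the number of discarded variables. The recent solution of the Kannan–Lovász–Simonovits (KLS) conjecture [1, 4, 16] does not settle the matter. It bounds the conditional Poincaré constant by the largest conditional variance, which conditioning can make arbitrarily large.

### 1.1. Contribution and Outline

We extend the main theorem of [8] to all log-concave inputs. For $G\colon\mathbb R^d\to\mathbb R^m$ with $\|\nabla G\|_F\le L$ and an input with identity covariance, our upper bound gives

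$$
\mathbb E\|G(X)-G^*(X)\|^2\le C\sqrt r\;\varepsilon\,\bigl(2+\log(L^2/\varepsilon)\bigr)^2 .
$$

Here $G^*$ is the optimal reduced model, $\varepsilon$ is the quantity minimized in [8], and $C$ is universal. The main step is the estimate

$$
\mathbb E\,\bigl\|\operatorname{Cov}(X\mid U_r^\top X)\bigr\|\le C\sqrt r\,\|\operatorname{Cov}(X)\|
$$

in spectral norm, for every log-concave $X$ and every $U_r\in\mathbb R^{d\times r}$, together with tail bounds of optimal order.

Section 2 fixes the setting and Section 3 states the main results. Section 4 draws consequences for sensor placement and sensitivity analysis. Section 5 examines sharpness. Proofs are collected in the appendices.

## 2. Problem Setting and Objectives

Let $X$ be a random vector in $\mathbb R^d$ with density $\pi_X$, and set $\lambda=\|\operatorname{Cov}(X)\|$. Let $G\colon\mathbb R^d\to\mathbb R^m$ be continuously differentiable with $\mathbb E\|\nabla G(X)\|_F^2<\infty$. The matrices $U_r\in\mathbb R^{d\times r}$, $1\le r<d$, and $V_s\in\mathbb R^{m\times s}$ have orthonormal columns and orthogonal complements $U_\perp$ and $V_\perp$. We write $X_r=U_r^\top X$ and $X_\perp=U_\perp^\top X$. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to universal factors.

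**Reduced order model.** The best approximation of the form $V_s\,g(U_r^\top x)+\text{const}$ is [8, Proposition 3.3]

$$
G^*(X)=V_sV_s^\top\,\mathbb E[G(X)\mid X_r]+V_\perp V_\perp^\top\,\mathbb E[G(X)].
$$

Its error $\mathcal E=\mathbb E\|G(X)-G^*(X)\|^2$ splits as

$$
\mathcal E=\mathbb E\bigl\|V_\perp^\top(G-\mathbb E G)\bigr\|^2+\mathbb E\bigl\|V_s^\top(G-\mathbb E[G\mid X_r])\bigr\|^2 . \tag{2.1}
$$

**Gradient residuals.** We compare $\mathcal E$ with

$$
\begin{aligned}
\varepsilon_{\rm out}&=\mathbb E\|V_\perp^\top\nabla G\|_F^2,\qquad \varepsilon_{\rm in}=\mathbb E\|V_s^\top\nabla G\,U_\perp\|_F^2,\\
\varepsilon&=\varepsilon_{\rm out}+\varepsilon_{\rm in}=\mathbb E\|\nabla G\|_F^2-\mathbb E\|V_s^\top\nabla G\,U_r\|_F^2,\\
\underline\varepsilon&=\|\mathbb E\nabla G\|_F^2-\|V_s^\top\,\mathbb E[\nabla G]\,U_r\|_F^2 .
\end{aligned}
$$

**Subspace inequalities.** The Cramér–Rao constant $c(X)$ and the Poincaré constant $\mathcal C(X)$ are the best constants in

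$$
c(X)\,\|\mathbb E\nabla f(X)\|^2\le\operatorname{Var}f(X)\le\mathcal C(X)\,\mathbb E\|\nabla f(X)\|^2 \tag{2.2}
$$

over $C^1$ functions with square-integrable gradient. Let $\overline c(X)$ and $\overline{\mathcal C}(X)$ be the worst values of these constants over all conditional laws of $X$ given a linear projection, including the trivial one. Theorem 3.5 of [8] states that

$$
\overline c(X)\,\underline\varepsilon\le\mathcal E\le\overline{\mathcal C}(X)\,\varepsilon. \tag{2.3}
$$

For the uniform law on $[-1,1]^d$, conditioning on a main diagonal shows that $\overline{\mathcal C}(X)\ge4d/\pi^2$. For two independent exponential variables, conditioning on their sum shows that $\overline{\mathcal C}(X)=\infty$ [17]. Our objective is a version of (2.3) that involves neither $\overline c(X)$ nor $\overline{\mathcal C}(X)$.

## 3. Coupled Dimension Reduction for Log-Concave Inputs

### 3.1. Derivative-based Bounds

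The upper bound involves two parameters. The first measures how strongly the input residual concentrates on rare events:

$$
\ell^2=\mathbb E\bigl[w\log^2(e+w)\bigr],\qquad w=\|V_s^\top\nabla G(X)\,U_\perp\|_F^2/\varepsilon_{\rm in},
$$

with $\ell=1$ if $\varepsilon_{\rm in}=0$. It depends on the same Jacobians as $\varepsilon$. Jensen's inequality under the probability measure $w\,d\mathbb P$ gives

$$
1\le\ell\le\log(e+\mathbb E w^2). \tag{3.1}
$$

The second parameter is $\kappa=\sqrt r$. It can be lowered if $\pi_X$ is positive and $C^2$ with

$$
-\nabla^2\log\pi_X\preceq\eta I_d, \tag{3.2}
$$

which is the condition used in [8] for the lower bound. In that case $\eta\lambda\ge1$ by the Cramér–Rao inequality, and we set

$$
\kappa=\min\Bigl\{\sqrt r,\ \exp\Bigl(C_0\sqrt{\log r\cdot\log\bigl(e\eta\lambda\log(er)\bigr)}\Bigr)\Bigr\}, \tag{3.3}
$$

where $C_0$ is a sufficiently large universal constant. Thus $\kappa=r^{o(1)}$ whenever $\eta\lambda=r^{o(1)}$.

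Our main result is proved in Appendix B.

**Theorem 3.1.** *Let $\pi_X$ be log-concave. For all $G$, $U_r$ and $V_s$ as in Section 2,*

$$
\mathcal E\le C\lambda\Bigl(\varepsilon_{\rm out}+\min\bigl\{\kappa\,\ell^2,\ (r+\ell)^2\bigr\}\,\varepsilon_{\rm in}\Bigr), \tag{3.4}
$$

$$
\mathcal E\ge c(X)\,\underline\varepsilon . \tag{3.5}
$$

The theorem covers uniform laws on arbitrary convex bodies, as well as exponential, Laplace and logistic inputs. The coordinates need not be independent. Since $c(X)\ge\overline c(X)$, inequality (3.5) strengthens the lower bound in (2.3). Its proof is short. The upper bound rests on the following replacement for the assumption $\overline{\mathcal C}(X)<\infty$, proved in Appendix C.

**Theorem 3.2.** *Let $\pi_X$ be log-concave, and let $\mathcal C(X_\perp\mid X_r)$ be the Poincaré constant of the conditional law of $X_\perp$. For every $U_r$ and $t\ge1$,*

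$$
\mathbb P\Bigl(\mathcal C(X_\perp\mid X_r)>C\lambda\min\bigl\{\kappa t^2,\ (r+t)^2\bigr\}\Bigr)\le e^{-t}.
$$

To prove it, we reveal $X_r$ gradually by Eldan's stochastic localization [13]. The covariance of $X_\perp$ fluctuates only through directions in which $X_r$ is not yet Gaussian, and the effective number of these directions decays like $re^{-t}$. We set aside directions of $X_\perp$ as their variance crosses a threshold. They are few enough to be controlled by an inequality of Bobkov [5].

**Remark 3.3 (Constants).** We have not optimized the universal constants. For Gaussian and other well-conditioned strongly log-concave inputs, the upper bound in (2.3) remains preferable. The KLS theorem enters only through the constant $K$ in (A.1). For $\kappa=\sqrt r$ the dependence on $K$ is polynomial, so Klartag's earlier estimate $K\le C\log d$ [14] already gives (3.4) up to a power of $\log d$.

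### 3.2. Minimizing the Error Bound

For Lipschitz models, the upper bound depends on the subspaces only through $\varepsilon$.

**Corollary 3.4.** *Let $\pi_X$ be log-concave, $\|\nabla G\|_F\le L$ and $\ell_\varepsilon=2+\log(L^2/\varepsilon)$. Then*

$$
\mathcal E\le C\lambda\,\varepsilon\,\min\bigl\{\kappa\,\ell_\varepsilon^2,\ (r+\ell_\varepsilon)^2\bigr\}. \tag{3.6}
$$

*The right-hand side, read as $0$ at $\varepsilon=0$, is increasing in $\varepsilon\in[0,L^2]$.*

Recall the diagnostic matrices of [8],

$$
H_X(V_s)=\mathbb E[\nabla G^\top V_sV_s^\top\nabla G],\qquad H_Y(U_r)=\mathbb E[\nabla G\,U_rU_r^\top\nabla G^\top].
$$

For fixed ranks, minimizing (3.6) amounts to maximizing $\operatorname{Tr}(U_r^\top H_X(V_s)U_r)=\operatorname{Tr}(V_s^\top H_Y(U_r)V_s)$. Hence the alternating eigendecomposition of [8] applies unchanged, and each of its steps minimizes (3.6) over one of the two subspaces.

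## 4. Application to Goal-oriented Coordinate Selection

### 4.1. Bayesian Optimal Experimental Design

Suppose the data $Y$ equal $G(X)$ plus independent $\mathcal N(0,\sigma^2I_m)$ noise. The goal-oriented expected information gain is the mutual information $I(X_r;V_s^\top Y)$. By [8, Lemma 3.2], it is at least $I(X;Y)-\mathcal E/(2\sigma^2)$. Under the assumptions of Corollary 3.4,

$$
I(X_r;V_s^\top Y)\ge I(X;Y)-C\sigma^{-2}\lambda\kappa\,\varepsilon\,\ell_\varepsilon^2 .
$$

Among coordinate designs, this bound is maximized by the sensors with the $s$ largest diagonal entries of $H_Y(U_r)$. The selection rule of [8] therefore maximizes a valid lower bound for every log-concave prior.

### 4.2. Global Sensitivity Analysis

Let $U_r$ select the coordinates in a set $\tau$. Let $S^{\rm cl}_\tau$ be the share of $v=\operatorname{Tr}\operatorname{Cov}(V_s^\top G)$ explained by $\mathbb E[V_s^\top G\mid X_\tau]$. Applying Theorem 3.1 to $V_s^\top G$ without output reduction gives

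$$
\frac{c(X)}{v}\,\|V_s^\top\mathbb E[\nabla G]U_\perp\|_F^2\le1-S^{\rm cl}_\tau\le\frac{C\lambda\kappa\ell^2}{v}\sum_{i\notin\tau}H_X(V_s)_{ii}.
$$

These bounds on the closed Sobol' index also hold for dependent log-concave inputs.

## 5. Sharpness of the Bounds

We use a smooth product version of the rotated exponential example in [17]. Let $d=2r$, and let $X$ consist of $r$ independent pairs, each with density proportional to

$$
\exp\Bigl(-\sqrt{1+(z+y)^2}-\sqrt{1+(z-y)^2}\Bigr). \tag{5.1}
$$

This law is log-concave, has $\lambda\asymp1$, and satisfies (3.2) with $\eta=2$. The following result is proved in Appendix D.

**Proposition 5.1.** *For every $r\ge1$ and $t\ge1$, there is a smooth scalar Lipschitz function $G$ with the following property. If $V_s=1$ and $U_r$ spans the dominant eigenspace of $H_X(V_s)$, then*

$$
\ell\asymp t\qquad\text{and}\qquad\mathcal E\asymp(\ell+\log r)^2\,\varepsilon\asymp\ell_\varepsilon^2\,\varepsilon ,
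$$

*where $\ell_\varepsilon$ is computed with $L=\sup\|\nabla G\|$.*

Thus no bound linear in $\varepsilon$ holds for all log-concave inputs, even at the subspace that minimizes $\varepsilon$. The bound (3.4) is optimal up to a universal factor when $\ell\ge r$ or when $r$ is bounded. For inputs with bounded $\eta\lambda$, it is optimal up to $r^{o(1)}$ for all $\ell$. Taking $t=1$ shows that $\kappa$ cannot be replaced by anything of smaller order than $\log^2r$.

## 6. Conclusions

The gradient residual used in coupled dimension reduction controls the $L^2$-error for all log-concave inputs, with constants independent of $d$ and $m$. The price for dropping the subspace Poincaré inequality is a squared logarithm and a factor depending on $r$. Both are necessary.

We have not determined the optimal growth of $\kappa$, which lies between $\log^2r$ and $\sqrt r$ in general. It is natural to ask whether the factor $(\ell+\log r)^2$ in Proposition 5.1 is the worst case. Constants small enough for numerical certification would also be valuable.

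## Appendix A. Auxiliary Results

We use four known results. All log-concave laws below have densities.

1. **KLS theorem** ([4, Theorem 1.1], see also [1, 16]). There is a universal $K\ge1$ such that every log-concave $X$ satisfies
$$
\operatorname{Var}f(X)\le K\,\mathbb E[\nabla f^\top\operatorname{Cov}(X)\nabla f],\qquad\text{and hence}\qquad\mathcal C(X)\le K\|\operatorname{Cov}(X)\|. \tag{A.1}
$$

2. **Bobkov's inequality** ([5], combined with Cheeger's inequality). For every log-concave $X$ and every point $a$,
$$
\|\operatorname{Cov}(X)\|^2\le\mathcal C(X)^2\le C\operatorname{Var}\bigl(\|X-a\|^2\bigr). \tag{A.2}
$$

3. **Prékopa–Leindler inequality** [15]. Let $0<\alpha<1$. If nonnegative measurable functions satisfy $h((1-\alpha)x+\alpha y)\ge f(x)^{1-\alpha}g(y)^\alpha$ for all $x,y$, then $\int h\ge(\int f)^{1-\alpha}(\int g)^\alpha$. In particular, marginals of log-concave densities are log-concave.

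4. **One-dimensional variance bound** [6]. A log-concave density $f$ on $\mathbb R$ with variance $v$ satisfies
$$
1/12\le v\,(\sup f)^2\le1. \tag{A.3}
$$

The next lemma is an instance of the standard duality argument based on Bochner's formula, as used in [10].

**Lemma A.1.** *Let $e^{-\Psi}$ be a probability density on $\mathbb R^d$ with $\Psi$ smooth and convex, and with Poincaré constant at most $P$. Let $f\in C^1\cap L^2$ satisfy $\nabla f=Sa+g$, where $a,g$ are vector fields, $\mathbb Eg=0$, and $S$ is a symmetric matrix field with $0\preceq S\preceq\nabla^2\Psi$. Then*

$$
\operatorname{Var}f\le\mathbb E[a^\top Sa]+P\,\mathbb E\|g\|^2 .
$$

*Proof.* Let $\mathcal L=\Delta-\nabla\Psi\cdot\nabla$ and $u\in C_c^\infty$. Bochner's formula reads $\mathbb E(\mathcal Lu)^2=\mathbb E[\nabla u^\top\nabla^2\Psi\,\nabla u]+\mathbb E\|\nabla^2u\|_F^2$. Integration by parts, Cauchy–Schwarz and the Poincaré inequality for $\nabla u$ give

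$$
-\mathbb E[f\mathcal Lu]=\mathbb E[a^\top S\nabla u]+\mathbb E[g^\top(\nabla u-\mathbb E\nabla u)]\le\bigl(\mathbb E[a^\top Sa]+P\,\mathbb E\|g\|^2\bigr)^{1/2}\bigl(\mathbb E(\mathcal Lu)^2\bigr)^{1/2}.
$$

The functions $\mathcal Lu$ are dense among the centered functions in $L^2$ [10], which proves the claim. ∎

## Appendix B. Proof of Theorem 3.1 and Corollary 3.4

**Upper bound.** Apply (A.1) to the first term of (2.1) and the conditional Poincaré inequality to the second, one component at a time. This gives

$$
\mathcal E\le K\lambda\,\varepsilon_{\rm out}+\varepsilon_{\rm in}\,\mathbb E[\mathcal C(X_\perp\mid X_r)\,w], \tag{B.1}
$$

where the last term is absent if $\varepsilon_{\rm in}=0$. For $u,w\ge0$,

$$
u^2w\le4w\log^2(e+w)+u^2e^{u/2},
$$

because either $u\le2\log(e+w)$ or $w\le e^{u/2}$. Hence $\mathbb E[u^2w]\le C\ell^2$ for any random variable $u\ge0$ with $\mathbb P(u>t)\le e^{-t}$ for all $t\ge1$.

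Put $\zeta^2=\mathcal C(X_\perp\mid X_r)/(C\lambda)$, with the constant of Theorem 3.2. Both $u=\zeta/\sqrt\kappa$ and $u=(\zeta-r)_+$ satisfy this tail bound. Since $\mathbb Ew=1$, we obtain $\mathbb E[\zeta^2w]\le C\min\{\kappa\ell^2,(r+\ell)^2\}$. Together with (B.1), this proves (3.4).

**Lower bound.** Let $f$ be a component of $V_s^\top G$ and let $g\in C_c^\infty(\mathbb R^r)$. The gradient of $g(U_r^\top x)$ is annihilated by $U_\perp^\top$. Applying (2.2) to $f(x)-g(U_r^\top x)$ therefore yields

$$
c(X)\,\|U_\perp^\top\mathbb E\nabla f\|^2\le\mathbb E\bigl(f(X)-g(X_r)\bigr)^2 .
$$

Let $g(X_r)$ tend to $\mathbb E[f\mid X_r]$ in $L^2$ and sum over the components. The second term of (2.1) is then at least $c(X)\|V_s^\top\mathbb E[\nabla G]U_\perp\|_F^2$. By (2.2), the first is at least $c(X)\|V_\perp^\top\mathbb E\nabla G\|_F^2$. These two quantities add up to $c(X)\underline\varepsilon$. ∎

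**Proof of Corollary 3.4.** We have $\varepsilon_{\rm in}\le\varepsilon\le L^2$ and $w\le L^2/\varepsilon_{\rm in}$, so that $\ell\le2+\log(L^2/\varepsilon_{\rm in})$. For $a\ge2$, the function $x\mapsto x(a+\log(L^2/x))^2$ increases on $(0,L^2]$. We may therefore replace $\varepsilon_{\rm in}$ by $\varepsilon$ in the resulting bound. ∎

## Appendix C. Proof of Theorem 3.2

We use the coordinates $z=U_r^\top x$ and $y=U_\perp^\top x$, and write $\pi(z,y)$ for the density. Set

$$
\Gamma(z)=\operatorname{Cov}(X_\perp\mid X_r=z).
$$

The conditional laws are log-concave. By (A.1), it suffices to prove the theorem with $\|\Gamma(X_r)\|$ in place of $\mathcal C(X_\perp\mid X_r)$. Sections C.1–C.4 bound the median of this variable, and Section C.5 bounds its tails.

### C.1. Third Moments

For $b\in\mathbb R^r$ and $Q\succ0$, consider the probability density

$$
\pi_{b,Q}(z,y)\propto\exp\bigl(b^\top z-\tfrac12z^\top Qz\bigr)\,\pi(z,y).
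$$

Under this density, let $B=\operatorname{Cov}(z)$ and $A=\operatorname{Cov}(y)$, and put $\tilde z=B^{-1/2}(z-\mathbb Ez)$ and $\tilde y=A^{-1/2}(y-\mathbb Ey)$. For $1\le i\le r$, define

$$
T_i=\mathbb E[\tilde z_i\,\tilde y\tilde y^\top],\qquad T_i'=\mathbb E[\tilde z_i\,\tilde z\tilde z^\top],\qquad\rho=r-\operatorname{Tr}(QB).
$$

**Lemma C.1.** *The following hold.*

*(a) $\sum_iT_i^2\preceq4K\,I$ and $\sum_i(T_i')^2\preceq4K\,I$.*

*(b) $B\preceq Q^{-1}$ and $\sum_i\|T_i\|_F^2\le8K\rho$.*

*(c) Under (3.2), $\sum_iT_i^2\preceq14K\eta\|B\|\,I$.*

Part (a) is a standard estimate going back to [13]. Part (b) expresses that near equality in $B\preceq Q^{-1}$ forces an almost independent Gaussian factor. See [11] for related stability results.

*Proof.* Convolving $\pi$ with a small Gaussian preserves log-concavity. It also preserves (3.2), since mixtures of log-convex functions are log-convex. The moments of $\pi_{b,Q}$ converge as the Gaussian shrinks, so we may assume that $\pi$ is smooth and positive.

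We work in the coordinates $(\tilde z,\tilde y)$. The covariance is at most $2I$, so the Poincaré constant is at most $2K$. The potential has the form

$$
\Psi=\Psi_0+\tfrac12\tilde z^\top\tilde Q\tilde z+(\text{affine in }\tilde z),\qquad\tilde Q=B^{1/2}QB^{1/2},
$$

where $\Psi_0=-\log\pi$ is convex.

(a) For a unit vector $u$, put $\xi=u^\top\tilde y$ and $M=\mathbb E[\xi\,\tilde z\tilde y^\top]$. Then $\|M\|_F^2=u^\top\sum_iT_i^2u$. As $\xi$ is centered with unit variance,

$$
\|M\|_F^2=\mathbb E[\xi\,\tilde z^\top M\tilde y]\le\operatorname{Var}(\tilde z^\top M\tilde y)^{1/2}\le\sqrt{4K}\,\|M\|_F . \tag{C.1}
$$

The same argument applies to $T_i'$, because $\operatorname{Var}(\tilde z^\top M\tilde z)\le4K\|M\|_F^2$ by (A.1).

(b) Rotating $\tilde z$ does not change $\sum_i\|T_i\|_F^2$, so assume $\tilde Q=\operatorname{diag}(q_i)$. Let

$$
f=q_i\tilde z_i+\frac{\tilde y^\top T_i\tilde y}{8K},\qquad\beta_i=\operatorname{Cov}(f,\tilde z_i)=q_i+\frac{\|T_i\|_F^2}{8K}.
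$$

Apply Lemma A.1 with $S=\operatorname{diag}(\tilde Q,0)$, $a=(e_i,0)$ and $g=(0,T_i\tilde y/(4K))$. It gives $\operatorname{Var}f\le\beta_i$. Since $\beta_i^2\le\operatorname{Var}f$, we have $\beta_i\le1$. Thus $\tilde Q\preceq I$, and summing over $i$ gives the second claim.

(c) Let $\beta=\eta\|B\|$ and $S=\nabla^2\Psi_0$. The $\tilde z\tilde z$ block of $S$ is at most $\beta I$. Put $\psi=\nabla_{\tilde z}\Psi_0-\mathbb E\nabla_{\tilde z}\Psi_0$. Lemma A.1 with constant $a$ and $g=0$ gives $\operatorname{Cov}(\psi)\preceq\beta I$. With $a=(M\tilde y,0)$ and $g=(0,M^\top\psi)$, it then gives

$$
\operatorname{Var}(\psi^\top M\tilde y)\le(1+2K)\,\beta\,\|M\|_F^2 .
$$

The vector $\nabla_{\tilde z}\Psi$ is centered, so it equals $\psi+\tilde Q\tilde z$. By integration by parts, it is orthogonal to all polynomials in $\tilde y$, and $\mathbb E[\nabla_{\tilde z}\Psi\,\tilde z^\top]=I$. Hence $D=I-\tilde Q=\mathbb E[\psi\tilde z^\top]$ has norm at most $\sqrt\beta$. Substituting $\tilde z=\nabla_{\tilde z}\Psi+D\tilde z-\psi$ into the identity in (C.1), we find

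$$
\|M\|_F^2=\mathbb E\bigl[\xi\,(D\tilde z-\psi)^\top M\tilde y\bigr]\le\bigl(\sqrt{4K}+\sqrt{1+2K}\bigr)\sqrt\beta\,\|M\|_F .
$$

Since $K\ge1$ and $(2+\sqrt3)^2<14$, the claim follows. ∎

### C.2. Localizing the Retained Inputs

We apply Eldan's process [13] to the variable $z$ only. Localization along a subspace was also used by Bizeul [3]. In Sections C.2–C.4 we rescale $X$ so that $\lambda=1/2$, which leaves $\eta\lambda$ unchanged. Let $\delta>0$ be small enough that $\pi_{0,\delta I}$ has covariance at most $I$.

Let $W$ be a Brownian motion in $\mathbb R^r$ with filtration $(\mathcal F_t)$. Define $\pi_t=\pi_{b_t,Q_t}$ by

$$
db_t=B_t^{-1/2}dW_t+B_t^{-1}\mathbb E_t[z]\,dt,\qquad dQ_t=B_t^{-1}dt,\qquad b_0=0,\quad Q_0=\delta I .
$$

A subscript $t$ refers to $\pi_t$, and we omit it from $T_i$ and $T_i'$. Itô's formula gives $d\,\mathbb E_t[F]=\mathbb E_t[F\tilde z]^\top dW_t$ for $F$ of polynomial growth, as in [13, Lemma 2.1]. Consequently,

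$$
dA_t=\sum_iA_t^{1/2}T_iA_t^{1/2}\,dW_t^i-\mathbb E_t[y\tilde z^\top]\,\mathbb E_t[y\tilde z^\top]^\top dt, \tag{C.2}
$$

$$
dB_t=\sum_iB_t^{1/2}T_i'B_t^{1/2}\,dW_t^i-B_t\,dt . \tag{C.3}
$$

The coefficients of the system are smooth on $\{Q\succ0\}$, and the solution does not explode. Indeed, $\mathbb E_t\|z\|^2$ is a nonnegative local martingale, and $\log\det B_t$ has bounded Itô coefficients by Lemma C.1(a). Thus $\mathbb E_t[z]$ and $B_t^{-1}$ stay bounded on bounded time intervals, almost surely.

By (C.3), the drift of $\operatorname{Tr}(Q_tB_t)$ is $r-\operatorname{Tr}(Q_tB_t)$. Hence $e^t\rho_t$ is a local martingale. It is nonnegative by Lemma C.1(b), so

$$
\mathbb E\rho_t\le re^{-t}. \tag{C.4}
$$

Likewise, $e^t\operatorname{Tr}B_t$ is a nonnegative local martingale. It follows that $B_t\to0$, and that $\mathbb E_t[z]$, whose differential is $B_t^{1/2}dW_t$, converges to a random vector $Z$. For bounded continuous $F$, the bounded martingale $\mathbb E_t[F(z)]$ converges to $F(Z)$. So the $z$-marginal of $\pi_t$ is the law of $Z$ given $\mathcal F_t$.

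Given $\mathcal F_\infty$, draw $Z_\perp$ from $\pi(\cdot\mid Z)$. The tilts do not change the conditional law of $y$ given $z$, so $(Z,Z_\perp)$ has law $\pi_t$ given $\mathcal F_t$. By martingale convergence,

$$
A_t\to A_\infty:=\operatorname{Cov}(Z_\perp\mid\mathcal F_\infty)=\Gamma(Z)\quad\text{almost surely}.
$$

### C.3. General Log-Concave Inputs

**Lemma C.2.** $\mathbb E\|\Gamma(X_r)\|\le C\lambda\sqrt r$.

*Proof.* Write $A[\mathcal S]$ for the compression of a matrix $A$ to a subspace $\mathcal S$.

*Step 1: subspaces chosen at a finite time.* Let $\mathcal S$ be an $\mathcal F_t$-measurable subspace, and let $q$ be the squared norm of the projection of $Z_\perp-\mathbb E_t[y]$ onto $\mathcal S$. Apply (A.2) given $\mathcal F_\infty$, then the law of total variance, then (A.1) given $\mathcal F_t$:

$$
\mathbb E\|A_\infty[\mathcal S]\|^2\le C\,\mathbb E\operatorname{Var}(q\mid\mathcal F_\infty)\le C\,\mathbb E\operatorname{Var}(q\mid\mathcal F_t)\le CK\,\mathbb E\|A_t[\mathcal S]\|_F^2 . \tag{C.5}
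$$

*Step 2: splitting the space.* Put $h=1/(8K)$, $t_j=jh$ and $\theta_j=2-1/(j+1)$. Start from $\mathcal N_0=\mathbb R^{d-r}$. Given $\mathcal N_j$, let $\mathcal S_{j+1}$ be spanned by the eigenvectors of $A_{t_{j+1}}[\mathcal N_j]$ with eigenvalues above $\theta_{j+1}$. Let $\mathcal N_{j+1}$ be its orthogonal complement in $\mathcal N_j$. Then $\mathcal N_j$ and $\mathcal S_j$ are $\mathcal F_{t_j}$-measurable, and $A_{t_j}[\mathcal N_j]\preceq\theta_jI$ for all $j\ge0$.

The decreasing sequence $\mathcal N_j$ is eventually equal to some $\mathcal N_\infty$, and $A_\infty[\mathcal N_\infty]\preceq2I$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence

$$
\|A_\infty\|\le2+\sum_{j\ge0}\|A_\infty[\mathcal S_{j+1}]\|. \tag{C.6}
$$

*Step 3: one time interval.* For $t\in[t_j,t_{j+1}]$, let $M_t$ be the local martingale part of $A_t[\mathcal N_j]-A_{t_j}[\mathcal N_j]$. The drift in (C.2) is negative semidefinite, so $A_t[\mathcal N_j]\preceq\theta_jI+M_t$. By monotonicity of eigenvalues, the eigenvalues $\mu_k$ of $A_t[\mathcal N_j]$ satisfy

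$$
\sum_k(\mu_k-\theta_j)_+^2\le\|M_t\|_F^2 . \tag{C.7}
$$

Both (C.2) and Lemma C.1 apply to the marginal of $\pi$ on $\mathbb R^r\times\mathcal N_j$, with the same $\rho_t$. Write the corresponding $T_i$ in an eigenbasis of $A_t[\mathcal N_j]$, and put $\omega_k=(\sum_iT_i^2)_{kk}$. Then $\omega_k\le4K$ and $\sum_k\omega_k\le8K\rho_t$. The drift of $\|M_t\|_F^2$ is

$$
\sum_{i,k,l}\mu_k\mu_l(T_i)_{kl}^2\le\sum_k\mu_k^2\omega_k\le\sum_k\bigl(8+2(\mu_k-\theta_j)_+^2\bigr)\omega_k\le64K\rho_t+8K\|M_t\|_F^2 .
$$

Stop the process when $\|M_t\|_F$ reaches a given level, apply (C.4) and Gronwall's lemma, and remove the stopping by Fatou's lemma. This gives

$$
\mathbb E\|M_{t_{j+1}}\|_F^2\le8e\,r\,e^{-jh}.
$$

*Step 4: summation.* If $\mu>\theta_{j+1}$, then $\mu\le2(j+2)^2(\mu-\theta_j)$. By (C.7),

$$
\mathbb E\|A_{t_{j+1}}[\mathcal S_{j+1}]\|_F^2\le C(j+2)^4\,r\,e^{-jh}.
$$

Combining this with (C.5) and (C.6), we obtain

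$$
\mathbb E\|A_\infty\|\le2+C\sqrt{Kr}\sum_{j\ge0}(j+2)^2e^{-jh/2}\le CK^{7/2}\sqrt r .
$$

The left-hand side is at least $\mathbb E[\|\Gamma(X_r)\|e^{-\delta\|X_r\|^2/2}]$. Letting $\delta\to0$ finishes the proof. ∎

### C.4. Inputs with Bounded Hessian

**Lemma C.3.** *Under (3.2), $\mathbb P(\|\Gamma(X_r)\|\le C\lambda\kappa)\ge1/2$ with $\kappa$ as in (3.3).*

*Proof.* We use a trace potential, following [13]. For $p\ge3$, let $\phi(\mu)=(\mu-1)_+^p$. This function is $C^2$, both $\phi$ and $\phi''$ are nondecreasing, and $\mu^2\phi''(\mu)\le4p^2(1+\phi(\mu))$.

Let $\mu_k$ be the eigenvalues of $A_t$, and let $\omega_k=(\sum_iT_i^2)_{kk}$ in an eigenbasis. By (C.2) and the formula for the second derivative of a trace function, the drift of $\operatorname{Tr}\phi(A_t)$ is at most

$$
\frac12\sum_{i,k,l}\frac{\phi'(\mu_k)-\phi'(\mu_l)}{\mu_k-\mu_l}\,\mu_k\mu_l(T_i)_{kl}^2\le\sum_k\mu_k^2\phi''(\mu_k)\,\omega_k\le4p^2\sum_k\bigl(1+\phi(\mu_k)\bigr)\omega_k . \tag{C.8}
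$$

The quotient means $\phi''(\mu_k)$ when $\mu_k=\mu_l$. The same computation applies to $B_t$ with the matrices $T_i'$.

*Step 1: decay of $B_t$.* By (C.8) and Lemma C.1(a), the process $e^{-16Kp^2t}(r+\operatorname{Tr}\phi(B_t))$ is a supermartingale starting at $r$. Take $p=3\log(er)$ and $t_*=1/(16Kp)$. For $t\le t_*$, we get $\mathbb E\|B_t\|\le1+(re^p)^{1/p}\le C$. Since $Q_1\succeq(\int_0^{t_*}\|B_t\|^{-1}dt)\,I$, Cauchy–Schwarz gives

$$
\mathbb E\|Q_1^{-1}\|\le t_*^{-2}\int_0^{t_*}\mathbb E\|B_t\|\,dt\le C\log(er).
$$

By Lemma C.1(b), $dQ_t/dt=B_t^{-1}\succeq Q_t$. Hence $\|B_t\|\le\|Q_t^{-1}\|\le e^{1-t}\|Q_1^{-1}\|$ for $t\ge1$.

Let $\Omega_t$ be the integral of $\|\sum_iT_i^2\|$ over $[0,t]$. By Lemma C.1(a) and (c), the integrand is at most $\min\{4K,14K\eta\|B_t\|\}$. By Markov's inequality for $\|Q_1^{-1}\|$, with probability at least $3/4$,

$$
\Omega_\infty\le\Omega_*:=C\log\bigl(e\eta\lambda\log(er)\bigr).
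$$

*Step 2: growth of $A_t$.* Now let $p\ge3$ be arbitrary. By (C.8) and Lemma C.1(b), the nonnegative process $e^{-4p^2\Omega_t}\operatorname{Tr}\phi(A_t)$ starts at $0$ and has drift at most $32Kp^2\rho_t$. By (C.4) and Fatou's lemma, its limit has expectation at most $32Kp^2r$. Together with Step 1, Markov's inequality shows that, with probability at least $1/2$,

$$
\|A_\infty\|\le1+(128Kp^2r)^{1/p}\,e^{4p\Omega_*}.
$$

If $\log r\ge9\Omega_*$, choose $p=\sqrt{\log r/\Omega_*}$. The right-hand side is then at most $C\exp(5\sqrt{\Omega_*\log r})$. This bound passes to $\Gamma(X_r)$, because $\pi_{0,\delta I}\to\pi$ in total variation as $\delta\to0$.

Lemma C.2 always gives the median bound $C\sqrt r$. If $\log r<9\Omega_*$, then $\sqrt r\le\exp(\frac32\sqrt{\Omega_*\log r})$. In both cases, the smaller of the available bounds proves the lemma. ∎

### C.5. From the Median to the Tails

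The argument is in the spirit of Borell's lemma [7]. Let $\pi_r$ be the density of $X_r$, and restrict $z$ to the interior of its support. For a unit vector $u\in\mathbb R^{d-r}$, let $f_u(z,\cdot)$ be the log-concave joint density of $(X_r,u^\top X_\perp)$. Define

$$
m_u(z)=\sup f_u(z,\cdot),\qquad\tau_u(z)=\pi_r(z)/m_u(z).
$$

By (A.3), $u^\top\Gamma(z)u\le\tau_u(z)^2\le12\,u^\top\Gamma(z)u$.

Let $0<\alpha<1$ and $z_\alpha=(1-\alpha)z_0+\alpha z_1$. For $0<\gamma<1$ and $i=0,1$, consider the intervals $J_i=\{f_u(z_i,\cdot)>\gamma\,m_u(z_i)\}$. By log-concavity, $f_u(z_\alpha,\cdot)$ exceeds $\gamma\,m_u(z_0)^{1-\alpha}m_u(z_1)^\alpha$ on $(1-\alpha)J_0+\alpha J_1$. Integrating the lengths of these intervals over $\gamma$ gives

$$
\pi_r(z_\alpha)\ge m_u(z_0)^{1-\alpha}m_u(z_1)^\alpha\bigl((1-\alpha)\tau_u(z_0)+\alpha\tau_u(z_1)\bigr).
$$

Therefore, if $\tau_u(z_1)\ge R\,\tau_u(z_0)$ for *some* $u$, then

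$$
\pi_r(z_\alpha)\ge\alpha R^{1-\alpha}\,\pi_r(z_0)^{1-\alpha}\pi_r(z_1)^\alpha . \tag{C.9}
$$

The direction $u$ no longer appears in (C.9), so it may depend on $z_1$. Below we take $u$ to be a top eigenvector of $\Gamma(z_1)$.

**The bound $\kappa t^2$.** By Lemmas C.2 and C.3, the set $S_0=\{\|\Gamma\|\le\Lambda\}$ has probability at least $1/2$ for $\Lambda=C\lambda\kappa$. For $R>2e$, let $S_1=\{\|\Gamma\|\ge12R^2\Lambda\}$. Then (C.9) holds for all $z_0\in S_0$ and $z_1\in S_1$. The Prékopa–Leindler inequality gives

$$
1\ge\tfrac12\,\alpha R^{1-\alpha}\,\mathbb P(X_r\in S_1)^\alpha .
$$

With $\alpha=2e/R$, this becomes $\mathbb P(X_r\in S_1)\le Re^{-R/(2e)}$. For $R=Ct$ with $C$ large enough, the right-hand side is at most $e^{-t}$ for all $t\ge1$.

**The bound $(r+t)^2$.** Put $\iota(z)=\log(\sup\pi_r/\pi_r(z))$, and fix $z_1$ together with its eigenvector $u$. Since $\mathbb E\Gamma(X_r)\preceq\lambda I$, the set $\{z_0:u^\top\Gamma(z_0)u\le2\lambda\}$ has probability at least $1/2$. On this set, (C.9) holds with $R^2=\|\Gamma(z_1)\|/(24\lambda)$. Integrating over $z_0$ yields

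$$
(1-\alpha)^{-r}\ge\tfrac12\,\alpha R^{1-\alpha}e^{-\alpha\iota(z_1)} .
$$

Choose $\alpha=1/(r+1+\iota(z_1))\le1/2$. Then $\alpha R^{1-\alpha}\le2e^2$. Using $\alpha^{-\alpha/(1-\alpha)}\le e$, we get $R\le4e^5/\alpha$. Hence

$$
\|\Gamma(z)\|\le C\lambda\,(r+\iota(z))^2\quad\text{for all }z .
$$

Finally, $\sqrt{\pi_r(z)\pi_r(z')}\le\pi_r((z+z')/2)$. Integrating over $z$ and taking the supremum over $z'$ gives $\mathbb Ee^{\iota(X_r)/2}\le2^r$. Thus $\mathbb P(\iota(X_r)>2r+2t)\le e^{-t}$.

For each $t$ we use the smaller of the two bounds. This proves Theorem 3.2. ∎

## Appendix D. Proof of Proposition 5.1

The density (5.1) is even in each variable and is $\asymp e^{-2\max(|z|,|y|)}$. For $R\ge1$, put $q=Re^{-2R}$. Then $\mathbb P(|z|\ge R)\asymp q$, and the density is $\asymp e^{-2R}$ on the set $\{R\le|z|\le R+2,\ |y|\le R\}$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

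$$
G=\sum_{i=1}^r\chi_R(z_i)\,R\sin(y_i/R),\qquad\chi_R(z)=\operatorname{sign}(z)\,\chi(|z|-R).
$$

By parity and independence, $H_X$ is diagonal. The estimates above give $\mathbb E(\partial_{z_i}G)^2\asymp R^2q$ and $\mathbb E(\partial_{y_i}G)^2\asymp q$. Hence there is a universal $R_0\ge1$ such that, for $R\ge R_0$, the dominant $r$-dimensional eigenspace is the $z$-space. Since $G$ is odd in $y$, we have $G^*=0$. Therefore

$$
\varepsilon=\varepsilon_{\rm in}\asymp rq,\qquad\mathcal E=\mathbb EG^2\asymp rR^2q\asymp R^2\varepsilon .
$$

Choose $R\ge R_0$ so that $rq=R_0e^{-2R_0}e^{-t}$. Then $R\asymp t+\log r$ and $\varepsilon\asymp e^{-t}$. As $L\asymp R\sqrt r$, we also have $\ell_\varepsilon\asymp R$.

It remains to estimate $\ell$. The variable $\varepsilon w$ is a sum of independent variables with values in $[0,1]$, so $\mathbb Ew^2\le1+1/\varepsilon$. By (3.1), $\ell\le Ct$. Conversely, $\mathbb P(w>0)\le Crq\le Ce^{-t}$, and Jensen's inequality gives

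$$
\ell\ge\mathbb E[w\log w]\ge-\log\mathbb P(w>0)\ge t-C .
$$

Since $\ell\ge1$, it follows that $\ell\asymp t$. ∎

## References

[1] K. Balasubramanian and S. Kasiviswanathan, *A dimension-free bound on the Poincaré constant of isotropic log-concave measures*, arXiv:2610.07728, 2026.

[2] R. Baptista, Y. Marzouk, and O. Zahm, *Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective*, arXiv:2207.08670, 2022.

[3] P. Bizeul, *On measures strongly log-concave on a subspace*, arXiv:2203.09422, 2022.

[4] P. Bizeul, B. Klartag, and J. Lehec, *Presenting a proof of the Kannan–Lovász–Simonovits conjecture*, arXiv:2610.05474, 2026.

[5] S. G. Bobkov, *On isoperimetric constants for log-concave probability distributions*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1910, Springer, 2007.

[6] S. G. Bobkov and G. P. Chistyakov, *On concentration functions of random variables*, J. Theoret. Probab., 28 (2015).

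[7] C. Borell, *Convex measures on locally convex spaces*, Ark. Mat., 12 (1974).

[8] Q. Chen, É. Arnaud, R. Baptista, and O. Zahm, *Coupled input-output dimension reduction: application to goal-oriented Bayesian experimental design and global sensitivity analysis*, SIAM J. Sci. Comput., 47 (2025); arXiv:2406.13425.

[9] P. G. Constantine, E. Dow, and Q. Wang, *Active subspace methods in theory and practice: applications to kriging surfaces*, SIAM J. Sci. Comput., 36 (2014).

[10] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, *The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems*, J. Funct. Anal., 214 (2004).

[11] T. A. Courtade and M. Fathi, *Stability of the Bakry–Émery theorem on $\mathbb R^n$*, J. Funct. Anal., 279 (2020).

[12] M. Doumbouya, A. Vidard, and O. Zahm, *Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio*, arXiv:2609.32282, 2026.

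[13] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., 23 (2013).

[14] B. Klartag, *Logarithmic bounds for isoperimetry and slices of convex sets*, Ars Inveniendi Analytica (2023).

[15] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34 (1973).

[16] Song and Zhang, *An O(1) bound for the KLS constant*, arXiv:2610.01447v2, 2026.

[17] M. Teixeira Parente, J. Wallin, and B. Wohlmuth, *Generalized bounds for active subspaces*, Electron. J. Stat., 14 (2020); arXiv:1910.01399.

[18] O. Zahm, P. G. Constantine, C. Prieur, and Y. Marzouk, *Gradient-based dimension reduction of multivariate vector-valued functions*, SIAM J. Sci. Comput., 42 (2020).

[19] O. Zahm, T. Cui, K. Law, A. Spantini, and Y. Marzouk, *Certified dimension reduction in nonlinear Bayesian inverse problems*, Math. Comp., 91 (2022).
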